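# Optimal Time-Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labeled data is plentiful, training time is scarce, and the Learner is a black box. How much time can be saved by choosing its training sets well? Filho, Laber, Lazera and Molinaro formalized this question as the Time Constrained Learning task. For thresholds on the line, they showed that the accuracy reached by one random batch in time $T$ can be reached in time $2^{O(\sqrt{\log T})}$.

We propose STF, a Teacher that reduces this time to $O(\log T)$ for every class of finite star number. If training on $n$ examples costs $c(n)$ and the star number is $s$, then for small $\varepsilon$ STF reaches error $\varepsilon$ on realizable data in time $O(s\,c(s)\log(1/\varepsilon))$, without knowing $s$ or $c$. We prove a matching lower bound for all black-box Teachers. When the star number is infinite, no Teacher has an exponential speedup in the worst case. STF also tolerates noise of order $\varepsilon$, and it is never much slower than a random batch.

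## 1 Introduction

When a dataset is too large to train on within the available budget, someone must decide which examples the Learner sees. Filho et al. [1] call this the Time Constrained Learning task (TCL):

*Input.* Labeled examples drawn from an unknown distribution $\mu$, a black-box Learner $\mathcal L$, and a time limit $T$.

*Output.* A model trained by $\mathcal L$ within the time limit, with error under $\mu$ as small as possible.

The baseline, TBatch, trains once on the largest random sample that fits in the time limit. The Teacher TCTbase analyzed in [1] doubles its training set in every round, mixing random examples with examples on which the current model fails. On realizable data it is never much slower than TBatch. For thresholds, Theorem 2 of [1] shows that the times needed to reach a given error satisfy
$$T_{\mathrm{TCTbase}}\le 2^{O(\sqrt{\log T_{\mathrm{TBatch}}})}.$$
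This speedup is short of exponential and concerns a single class, which leaves a question:

> *For which Learners is an exponential speedup possible, and what is the optimal time?*

We answer it in the model of [1], in which only training time is charged.

### 1.1 Our contributions

We introduce the Teacher Shuffle-To-Front (STF). Its running time is governed by the *star number* $s$ of the Learner's class [6], which equals 2 for thresholds.

Our main result, Theorem 2, applies to any label set and any distribution. If the best hypothesis makes $q$ mistakes on $m$ random examples, STF obtains an exact empirical risk minimizer for all $m$ examples using $O(s(q+1)\log m)$ calls to the Learner, each on $O(s(q+1))$ examples.

The table gives the resulting time to reach error $\varepsilon\le(2s)^{-4}$ with constant confidence on realizable data. Here $d\le s$ is the VC dimension and $c(n)$ is the cost of training on $n$ examples.

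| Teacher | Classes | Time |
|---|---|---|
| TCTbase [1] | thresholds | $2^{O(\sqrt{\log(1/\varepsilon)})}$ |
| Reweighting, adapted from [4, 5] | star number $s$ | $O\big(s\,c(\min\{s^2,sd\log s\})\log\frac1\varepsilon\big)$ |
| **STF** (Corollary 1) | star number $s$ | $O\big(s\,c(s)\log\frac1\varepsilon\big)$ |
| **Any black-box Teacher** (Theorem 3) | worst case over star number $s\ge2$ | $\Omega\big(s\,c(s)\log\frac1\varepsilon\big)$ |

We also obtain a dichotomy for infinite binary classes (Theorem 4). The optimal time is $\Theta(\log(1/\varepsilon))$ if the star number is finite, and $\Omega(c(1/\varepsilon))$ otherwise.

When the best hypothesis has error $\nu>0$, STF reaches error $\nu+\varepsilon$ in time $\mathrm{poly}(s,1+\nu/\varepsilon)\log(1/\varepsilon)$. We show that a polynomial dependence on $\nu/\varepsilon$ is necessary.

### 1.2 Related work

Dasgupta et al. [2] and Cicalese et al. [3] teach black-box Learners through online set cover, aiming at a small teaching set. On a realizable pool of $m$ examples their bounds give training sets of size $O(sd\log^2m)$.

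A stronger benchmark for TCL is the reweighting method of Clarkson [4] and of Brönnimann and Goodrich [5]. It trains on a weighted $\Theta(1/s)$-net and then doubles the weights of the misclassified examples. This takes $O(s\log m)$ calls on $O(\min\{s^2,sd\log s\})$ examples each. We have not seen this bound stated for TCL, but we regard it as known, including its logarithmic dependence on $m$. STF uses the same number of calls on only $O(s)$ examples. For $c(n)=n^k$, the worst-case coefficient of $\log m$ falls from $s^{2k+1}$ to the optimal $s^{k+1}$.

In transductive online learning of thresholds on an unknown order, Attias, Hanneke and Ramaswami [11] use logarithmically many ERM calls, and Li [12] proves this optimal. There a call has unit cost and may use arbitrary labels. Like Li's proof, our lower bound analyzes an auxiliary oracle that reveals extra information.

Hanneke and Yang [6] introduced the star number to characterize exponential savings in active learning. Our Lemma 1 is a finite form of their bound on the disagreement coefficient. On realizable data, the "records" in our analysis are the queries of the active learner CAL [7], whose number is controlled by the arguments of [8, 9]. Hopkins et al. [10] keep the memory of an active learner bounded by computing a lossless compression of its sample. That computation requires knowledge of the class, which a black-box Teacher lacks.

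Moving violated constraints to the front of a list is a heuristic of Welzl [13]. Counterexamples that come first in a given order are studied in [15]. Our Lemma 2 is a backwards analysis in the sense of Seidel [14]. The new ingredient is to discard and shuffle the training set periodically, together with a potential argument showing that this compresses the data without any access to the class.

## 2 A Teacher with Small Training Sets

STF follows three principles.

- **P1.** Training sets should stay small, however high the desired accuracy.
- **P2.** Among the examples on which a model fails, those that were recently useful should be preferred.
- **P3.** Recently useful examples should be kept in random order, so that redundant ones tend to fall behind the examples that make them redundant.

The following example motivates P1. It also shows that a better analysis of TCTbase could not give an exponential speedup.

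**Example 1.** Let $\mu$ be uniform on $[0,1]$ with all labels positive, and let the Learner place its threshold at the smallest example it receives. Let $e_i$ be the error in round $i$ of TCTbase, so $e_1$ is uniform on $[0,1]$. Each of the $2^i$ examples added in round $i$ is uniform on $[0,1]$ or on $[0,e_i)$. Hence $\Pr(e_{i+1}<16^{-i}e_i)\le8^{-i}$. With probability at least $5/7$, we have $e_{i+1}\ge4^{-i(i+1)}/7$ for all $i$. Reaching error $\varepsilon$ then requires a training set of size $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$.

STF receives an ordered pool $P$ of examples, and $P_m$ denotes the first $m$ of them. The parameter $\alpha\in(0,1)$ divides the time between random batches and teaching. The parameter $\gamma\in(0,1)$ sets the precision of the final selection.

**Algorithm 1.** STF($\alpha,\gamma$; Learner $\mathcal L$; pool $P$; time limit $T$)

*Stage 1, for $(1-\alpha)T$ time units.* Train on $P_1,P_2,P_4,\dots$

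*Stage 2, for $\alpha T$ time units.*

```
list ← P in its given order;  r ← 1
for w = 1, 2, 4, ...                                (a phase of width w)
    t ← 0
    repeat                                          (an epoch)
        S ← ∅
        do w times
            h ← model trained by the Learner on S
            z ← first example of list, outside S, on which h is wrong
                (if there is none, end Stage 2)
            add z to S
            r ← max(r, original position of z in P)
        move S to the front of list, in uniformly random order
        t ← t + 1
    until 2^t > r
```

*Selection.* Let $K$ be the number of models obtained in the two stages. Return the one with the fewest mistakes on $\lceil2\gamma^{-2}\ln(2K/\gamma)\rceil$ fresh examples.

We make three comments on the algorithm.

- STF uses a model only to test whether it classifies an example correctly.
- By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ all $K$ error estimates are accurate to within $\gamma/2$. The returned model is then within $\gamma$ of the best model obtained. We call this the *selection guarantee*.
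- Returning the last model would be unsafe. A threshold Learner can err on one side of the target for many rounds and then switch sides. The practical algorithm TCT of [1] also selects among its models, and we read the speedup of [1] as a statement about the best model found.

## 3 Theoretical Analysis

We adopt the assumptions of [1].

1. Independent examples from $\mu$ are available without limit. In particular, $P$ is as long as any prefix that we mention.
2. Training on $n$ examples takes time $c(n)=n^kf(n)$. Here $k\ge1$, and $f$ is non-decreasing and sublinear, meaning that $f(an)\le af(n)$ for $a\ge1$.
3. The Learner is an empirical risk minimizer (ERM) over a class $\mathcal H$, with arbitrary tie-breaking.
4. Drawing, selecting and classifying examples take no time.

We normalize $c(1)=1$ and charge one unit for a call on the empty set. Thus $c(n)/n$ is non-decreasing and $c(an)\le a^{k+1}c(n)$ for $a,n\ge1$. We write $\log$ for the base-2 logarithm and make the usual measurability assumptions.

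Let $\mathrm{err}(h)=\Pr_{(x,y)\sim\mu}(h(x)\ne y)$ and $\nu=\inf_{h\in\mathcal H}\mathrm{err}(h)$. The setting is *realizable* if some $h\in\mathcal H$ has error zero.

Points $x_1,\dots,x_n$ form a *star* if there are $h_0,h_1,\dots,h_n\in\mathcal H$ such that, for $1\le i,j\le n$,
$$h_i(x_j)\ne h_0(x_j)\iff i=j.$$
We call $h_0$ the center and $h_i$ the witness of $x_i$. The *star number* $s$ is the supremum of the sizes of stars. We assume $|\mathcal H|\ge2$, so $s\ge1$.

**Fallback analysis.** Let $m_T$ be the number of examples that TBatch uses with time limit $T\ge1$.

**Theorem 1.** *For any class and distribution, run STF with time limit $2^{k+2}T/(1-\alpha)$. Stage 1 trains a model on $P_n$ for some $n\ge m_T$. With probability at least $1-\gamma$, the error of the output exceeds the error of that model by at most $\gamma$.*

*Proof.* Let $n$ be the power of two in $[m_T,2m_T)$. Training on $P_1,P_2,P_4,\dots,P_n$ takes time at most $2c(n)\le2^{k+2}c(m_T)\le2^{k+2}T$. Now apply the selection guarantee. ∎

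The agnostic fallback bound of [1] has an additive error $\alpha/(1-\alpha)$. Here the additive error $\gamma$ can be made arbitrarily small at no cost in training time.

**An exponential speedup.** We now state the main result.

**Theorem 2.** *Let $s<\infty$, $m\ge1$ and $\delta\in(0,1)$, and let $\mu$ be arbitrary. Let $q$ be the least number of mistakes that a hypothesis of $\mathcal H$ makes on $P_m$, and put*
$$W=10(s+1)(q+1)+4\log(2/\delta).$$
*With probability at least $1-\delta$, Stage 2 obtains a model with exactly $q$ mistakes on $P_m$ within $2W\log(2m)$ calls, each on fewer than $W$ examples. This takes time at most*
$$2W\,c(W)\log(2m).$$

Since $m_T\le T$, on realizable data Stage 2 needs time $O(\log T)$ to obtain a model consistent with the whole sample that TBatch processes in time $T$.

We first show that hypotheses with few mistakes make them on a common small set.

**Lemma 1.** *Let $A$ be a finite collection of examples on which some $h_0\in\mathcal H$ makes at most $q$ mistakes. For every $j\ge1$, at most $q+sj$ examples of $A$ are misclassified by some hypothesis of $\mathcal H$ that makes at most $j$ mistakes on $A$.*

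*Proof.* Let $A_0\subseteq A$ be the examples that $h_0$ classifies correctly. For each $h\in\mathcal H$ with at most $j$ mistakes on $A$, take its set of mistakes in $A_0$. Choose an inclusion-minimal subfamily of these sets with the same union. By minimality, each chosen set contains an example that lies in no other chosen set.

On $A_0$, making a mistake is the same as disagreeing with $h_0$. These examples therefore form a star with center $h_0$, so at most $s$ sets were chosen. Their union has size at most $sj$, and $|A\setminus A_0|\le q$. ∎

For the rest of the proof, treat repeated examples as distinct items and condition on the unordered collection $P_m$. Then $q$ is fixed and the order of $P_m$ is uniformly random.

For $z\in A\subseteq P_m$, call $z$ *exposed in $A$* if some $h\in\mathcal H$ is wrong on $z$ and on at most $q$ other examples of $A$. By Lemma 1, every such $A$ has at most
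$$D:=q+s(q+1)$$
exposed examples. In an ordered list, call $z$ a *record* if it is exposed in the set consisting of $z$ and its predecessors. Giving an example more predecessors cannot turn it from a non-record into a record.

**Lemma 2.** *Put a set $A\subseteq P_m$ in uniformly random order, and let $R$ be the number of records in its first $n$ positions. Then $\mathbb E[2^R]\le\binom{n+D}{D}$.*

*Proof.* Reveal the order from the last position to the first. Given the positions after $i$, the set occupying the first $i$ positions is known, and position $i$ holds a uniformly random element of it. That element is a record with probability at most $D/i$. Hence
$$\mathbb E[2^R]\le\prod_{i=1}^n\Big(1+\frac Di\Big)=\binom{n+D}{D}.\qquad∎$$

*Proof of Theorem 2.* Run Stage 2 without a time limit. Define the *final call* to be the first call whose model makes no mistake on $P_m\setminus S$.

Until the final call, the first $m$ positions of the list hold $P_m$ and every chosen example belongs to $P_m$. This follows by induction: each earlier model has a mistake in $P_m\setminus S$, so its first mistake outside $S$ lies in the first $m$ positions.

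Thus $S\subseteq P_m$ in every call up to and including the final one. Since the Learner is an ERM, each of these models makes at most $q$ mistakes on its training set $S$. In particular, the model of the final call makes at most $q$, and hence exactly $q$, mistakes on $P_m$. It remains to bound the work done until then.

Let $\Phi_n(\sigma)$ be the number of records in the first $n$ positions of a list $\sigma$.

**Claim 1.** *Suppose that an epoch of width $w$ is completed before the final call and changes the list from $\sigma$ to $\sigma'$. Let $n\le m$ be at least the value of $r$ at the end of the epoch. Let $Y\le w$ be the number of records in the shuffled set $S$. Then all $w$ chosen examples are records of $\sigma$, and*
$$\Phi_n(\sigma')\le\Phi_n(\sigma)-w+Y.\tag{1}$$

*Proof.* Only examples of $P_n$ have been chosen so far, so $P_n$ occupies the first $n$ positions of both lists.

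Consider the moment at which $z$ is chosen as a mistake of $h$. Every predecessor of $z$ in $\sigma$ either lies in the current $S$ or is classified correctly by $h$. Since $h$ makes at most $q$ mistakes on $S$, it shows that $z$ is a record of $\sigma$. So the chosen examples contribute $w$ records before the move and $Y$ records after it.

Every other example keeps all its predecessors. It can therefore be a record of $\sigma'$ only if it was a record of $\sigma$. ∎

Let $w^*$ be the least power of two with $w^*\ge5D+2\log(2/\delta)$. Then $w^*\le W$.

**Claim 2.** *The phase of width $w^*$ ends before the final call with probability at most $\delta$.*

*Proof.* Let $\sigma_0$ be the initial list. Let $Y_j$ be the value of $Y$ in the $j$-th epoch of this phase, with $Y_j=0$ if that epoch is not completed before the final call. Each shuffle uses fresh randomness. By Lemma 2, the conditional expectation of $2^{Y_j}$, given $\sigma_0$ and $Y_1,\dots,Y_{j-1}$, is at most
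$$\binom{w^*+D}{D}\le5^D(5/4)^{w^*}.$$
The inequality holds because $\binom{w^*+D}{D}4^{-D}$ is one term in the expansion of $(1+1/4)^{w^*+D}$.

For $t\ge1$ put $n_t=\min\{m,2^t-1\}$. Lemma 2 also gives
$$\mathbb E\big[2^{\Phi_{n_t}(\sigma_0)}\big]\le\binom{n_t+D}{D}\le(n_t+1)^D\le2^{tD}.$$

Suppose the phase ends before the final call, after exactly $t$ epochs. At that moment $r\le n_t$, so (1) holds with $n=n_t$ for every epoch run so far. Epochs of earlier phases do not increase $\Phi_{n_t}$, because $Y\le w$. Summing (1) and using $\Phi_{n_t}\ge0$, we get
$$\Phi_{n_t}(\sigma_0)+Y_1+\dots+Y_t\ge tw^*.$$
Apply Markov's inequality to $2$ raised to the left-hand side. This event has probability at most
$$2^{-tw^*}\,2^{tD}\big(5^D(5/4)^{w^*}\big)^t=\big(10^D(5/8)^{w^*}\big)^t\le(\delta/2)^t,$$
where we used $(5/8)^5<1/10$ and $(5/8)^2<1/2$. The sum over $t\ge1$ is at most $\delta$. ∎

Before the final call we have $r\le m$, so a phase ends after at most $\lfloor\log m\rfloor+1\le\log(2m)$ epochs. Outside the event of Claim 2, the final call therefore occurs in a phase of width at most $w^*$. The number of calls is at most
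$$(1+2+4+\dots+w^*)\log(2m)\le2W\log(2m),$$
and each call uses fewer than $w^*\le W$ examples. ∎

**Remark.** Claim 1 does not use the star number. It shows that no epoch of width greater than $N:=\Phi_m(\sigma_0)$ can be completed before the final call. The conclusion of Theorem 2 therefore also holds with $W=2N+1$, with certainty and for every class. On realizable data, $N$ is exactly the number of labels that CAL requests on $P_m$. So the time of STF is polylogarithmic on every distribution on which CAL requests polylogarithmically many labels. See [8] for examples with linear separators.

Combining Theorem 2 with a generalization bound gives the following result (proof in Appendix A.1).

**Corollary 1 (Improvement over TBatch).** *Let $s<\infty$, $\varepsilon,\delta\in(0,1/2]$ and $\gamma\le\min\{\varepsilon/2,\delta/3\}$. Put $\beta=1+\nu/\varepsilon$ and*
$$V=\begin{cases}s+\log(2/\delta)&\text{in the realizable setting},\\ s\beta^2\big(s\log(2s\beta)+\log(2/\delta)\big)&\text{in general}.\end{cases}$$
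*There is a constant $C_k$, depending only on $k$, such that with any time limit of at least*
$$\frac{C_k}{\alpha}\,V\,c(V)\log\frac V\varepsilon,$$
*STF returns a model of error at most $\nu+\varepsilon$ with probability at least $1-\delta$.*

To compare with [1], let $T_{\mathrm{TBatch}}$ and $T_{\mathrm{STF}}$ be the least time limits that guarantee error $\varepsilon\le1/8$ with probability $1-\delta$, over all realizable distributions and ERMs. Suppose two hypotheses agree on one point and differ on another, as is the case for thresholds. Give the second point mass $2\varepsilon$ and the first point the remaining mass. TBatch must sample the second point with probability at least $1/2$, so $T_{\mathrm{TBatch}}\ge1/(4\varepsilon)$. Hence
$$T_{\mathrm{STF}}=O(\log T_{\mathrm{TBatch}}),$$
with a constant depending only on $s,k,\alpha,\delta$.

**Optimality.** In the lower bounds, a Teacher may know $\mu$, randomize, compute for free, and evaluate returned models everywhere. As in [1], it sends examples from the support of $\mu$, possibly with repetitions, and outputs a model returned by the Learner. It may know the family from which the class and the Learner are chosen. Any further information about them comes only from the returned models.

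**Theorem 3.** *Let $s\ge2$ and $0<\varepsilon\le(2s)^{-4}$. For every Teacher there are a binary class of star number $s$ and VC dimension 1, a realizable distribution, and a deterministic ERM with the following property. If*
$$T\le\frac1{200}\,s\,c(s)\log\frac1\varepsilon,$$
*then the Teacher reaches error at most $\varepsilon$ with probability less than $1/3$.*

In this range of $\varepsilon$, Corollary 1 and Theorem 3 show that the optimal worst-case time at confidence $2/3$ is
$$\Theta\big(s\,c(s)\log(1/\varepsilon)\big),$$
with constants depending only on $k$.

We can also classify individual classes. Let $T^*_{\mathcal H}(\varepsilon)$ be the infimum of the time limits with which some Teacher reaches error $\varepsilon$ with probability at least $2/3$. The Teacher must succeed for every class obtained from $\mathcal H$ by permuting finitely many points of the domain, every realizable distribution, and every ERM.

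**Theorem 4.** *Let $\mathcal H$ be an infinite binary class. If $s<\infty$, then $T^*_{\mathcal H}(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. If $s=\infty$, then $T^*_{\mathcal H}(\varepsilon)\ge c(\lceil1/\varepsilon\rceil-1)$ for all $\varepsilon\in(0,1)$.*

For finite VC dimension, TBatch needs only $O(\varepsilon^{-1}\log\varepsilon^{-1})$ examples. In the second case, teaching therefore saves at most a polylogarithmic factor in the worst case.

Finally, the dependence on the noise in Corollary 1 cannot be removed.

**Proposition 1.** *Let $n\ge2$ be an integer with $2\varepsilon n\le1$, and let $\nu=2\varepsilon(n-1)$. Over classes with two hypotheses and best error $\nu$, any Teacher needs time at least $\nu/(3\varepsilon)$ to guarantee error at most $\nu+\varepsilon$ with probability $2/3$.*

These three results are proved in Appendices A.2–A.4.

## 4 Concluding Remarks

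On realizable data, the star number decides whether a black-box Learner can be trained exponentially faster than with a random batch. When it is finite, STF attains the optimal worst-case time.

Two questions remain. For noisy data, our upper and lower bounds have different exponents of $\nu/\varepsilon$. Also, like the analysis in [1], ours charges only for training. Before the final call, STF classifies up to $m$ examples per round, and we have not evaluated it experimentally. It would be useful to know the best trade-off between training time and classification time.

## A Proofs of Section 3

### A.1 Proof of Corollary 1

Bounds like the next one are known for binary classes [6, 16]. We give a double-sampling proof that covers any label set.

**Lemma 3.** *Let $\varepsilon,\delta\in(0,1)$, $\beta=1+\nu/\varepsilon$ and $\Lambda=s\log(2s\beta)+\log(2/\delta)$. Let $m=\lceil C\beta\Lambda/\varepsilon\rceil$ for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, every empirical risk minimizer on $P_m$ makes at most $\beta\varepsilon m$ mistakes on $P_m$ and has error at most $\nu+\varepsilon$.*

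*Proof.* Put
$$a=(\nu+\varepsilon/2)m,\qquad b=(\nu+3\varepsilon/4)m,\qquad u=\varepsilon m/\beta\ge C\Lambda.$$
Fix $h_0\in\mathcal H$ with error at most $\nu+\varepsilon/4$, and let $P'$ be an independent sample of size $m$.

By Bernstein's inequality, $h_0$ makes more than $a$ mistakes on $P_m$ with probability at most $e^{-u/48}$, and likewise on $P'$. Also, a fixed hypothesis of error greater than $\nu+\varepsilon$ makes at least $b$ mistakes on $P'$ with probability at least $1-e^{-u/48}\ge1/2$.

Let $G$ be the event that some hypothesis makes at most $a$ mistakes on $P_m$ and at least $b$ on $P'$. By the preceding bounds, the lemma fails with probability at most $e^{-u/48}+2\Pr(G)$.

Pair the $i$-th examples of the two samples and condition on the unordered pairs. Except with probability $2e^{-u/48}$, the hypothesis $h_0$ makes at most $2a$ mistakes on these $2m$ examples. Assume that it does, and fix an integer $j\ge b$.

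By Lemma 1, all mistake sets of size $j$ lie in a common set of at most $2a+sj\le(s+2)j$ examples. The mistake sets have VC dimension at most $s$, because a set of examples that they shatter is a star. By Sauer's lemma, there are at most $((s+2)j+1)^s\le(4sj)^s$ mistake sets of size $j$.

Such a set witnesses $G$ only if its count in $P'$ exceeds its count in $P_m$ by at least
$$j\,\frac{b-a}{b+a}\ge\frac j{8\beta}.$$
The difference of the counts is a sum of at most $j$ independent random signs. By Hoeffding's inequality, it is this large with probability at most $e^{-j/(128\beta^2)}$.

Using $x^s\le s^se^x$ with $x=j/(256\beta^2)$, and $b\ge\frac34\beta^2u$, we obtain
$$\Pr(G)\le2e^{-u/48}+\sum_{j\ge b}(4sj)^se^{-j/(128\beta^2)}\le2e^{-u/48}+257\beta^2(32s\beta)^{2s}e^{-u/342}.$$
For $C$ large enough, the total failure probability is at most $\delta$. ∎

To prove Corollary 1, take $m$ from Lemma 3 with parameters $\varepsilon/2$ and $\delta/3$, and apply Theorem 2 with $\delta/3$. In the realizable setting $q=0$. In general, $q=O(\beta^2\Lambda)$ on the event of Lemma 3.

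In both cases $W=O(V)$ and $m=O(V^2/\varepsilon)$. So Stage 2 obtains a model of error at most $\nu+\varepsilon/2$ in time at most $C_kV\,c(V)\log(V/\varepsilon)$. Selection adds at most $\varepsilon/2$ to the error and $\delta/3$ to the failure probability. ∎

### A.2 Proof of Theorem 3

Let $\ell$ be the largest integer with $2^{-4\ell}>\varepsilon$. Then $2^\ell\ge s$ and $\log(1/\varepsilon)\le4(\ell+1)\le8\ell$. In particular, $T\le s\ell\,c(s)/25$.

**The class.** The domain consists of disjoint blocks $X_1,\dots,X_s$, each of size $2^{3\ell}$. The distribution is uniform and all labels are 0. Independently for each block, draw a chain
$$X_j=E_{j,0}\supset E_{j,1}\supset\dots\supset E_{j,3\ell},$$
in which each set is a uniformly random half of the previous one. The class consists of the zero function and the indicators of all the sets $E_{j,i}$.

Every nonzero hypothesis has error at least $2^{-3\ell}/s\ge2^{-4\ell}>\varepsilon$. The Teacher therefore succeeds only if the Learner returns the zero function.

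No two points are shattered, so the VC dimension is 1. Taking one point from each block gives a star of size $s$.

Conversely, since each chain is nested, a star cannot contain two points of one block to which its center gives the same label. If the center labels all points of the star 0, there are thus at most $s$ of them. Suppose instead that it labels some star point $x\in X_j$ with 1. No star point can lie outside $X_j$, since its witness would label both it and $x$ with 1. The star then has at most $2\le s$ points. So the star number is exactly $s$.

**The Learner.** Given a multiset $S$ of $n$ examples labeled 0, let $n_j$ be the number of them in $X_j$. The Learner sorts the blocks by increasing $n_j$, breaking ties by index. It takes the first block $j$ for which $S$ misses $E_{j,3\ell}$, and returns the indicator of the largest $E_{j,i}$ that $S$ misses. If there is no such block, it returns zero. On inputs with other labels it follows any fixed ERM rule. This defines a deterministic ERM.

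If some $n_j$ is zero, the answer is the indicator of the first such block, whatever the chains are. We may assume that the Teacher makes no such call, and no call that would exceed the time limit. Every remaining call has $n\ge s$ and costs at least $(n/s)c(s)$. Hence, in every execution,
$$\sum_{\text{calls}}\frac ns\le B:=\frac{s\ell}{25}.\tag{2}$$

**Revealing the chains.** Fix the Teacher's randomness. For each block we keep a depth $p_j$, initially 0, such that $E_{j,0},\dots,E_{j,p_j}$ have been revealed. A block is *open* while $p_j<\ell$. At the end of the call in which a block ceases to be open, we reveal its whole chain. We stop the process once at most $s/2$ blocks are open.

On a call $S$ of size $n$, let $j$ be the first open block in the Learner's order. More than $s/2$ blocks contain at least $n_j$ examples each, so
$$n_j\le2n/s.$$
While $S$ meets $E_{j,p_j}$ and $p_j<3\ell$, increase $p_j$ by one and reveal the next set. If $S$ turns out to meet $E_{j,3\ell}$, declare an *accident* and stop the process.

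If there is no accident, the Learner's answer is nonzero and is determined by the revealed sets. Indeed, the chains of all blocks before $j$ are fully known, and $S$ misses a revealed set of block $j$. By induction, each call is a function of the sets revealed before it. Conditioned on those sets, the chains continue by independent uniformly random halving.

**Progress in one call.** Let $p<\ell$ be the depth of block $j$ before the call. Conditioned on the revealed sets,
$$\Pr(S\text{ meets }E_{j,p+i})\le n_j2^{-i}\qquad(0\le i\le3\ell-p).$$
The depth increases by more than $i$ only if $S$ meets $E_{j,p+i}$. Its expected increase is therefore at most
$$1+\sum_{i\ge1}n_j2^{-i}=1+n_j\le3n/s.$$
Since $3\ell-p\ge2\ell+1$, the probability of an accident is at most $n_j2^{-2\ell-1}\le(n/s)2^{-2\ell}$.

By (2), the expected total increase of the depths is at most $3B$. Leaving at most $s/2$ blocks open requires a total increase of at least $s\ell/2$. By Markov's inequality, this has probability at most $6B/(s\ell)=6/25$. The probability of any accident is at most
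$$B\,2^{-2\ell}=\frac1{25}\cdot\frac s{2^\ell}\cdot\frac\ell{2^\ell}\le\frac1{50}.$$

If neither event occurs, the Learner never returns zero. The success probability is thus at most $13/50<1/3$, on average over the chains and the Teacher's randomness. Some fixed choice of chains gives the theorem. ∎

### A.3 Proof of Theorem 4

Suppose first that $s=\infty$. We use the standard star construction, as in [6]. Let $n=\lceil1/\varepsilon\rceil-1$, and let $\mu$ be uniform on a star $x_1,\dots,x_n$ labeled by its center. Whenever a training set omits some $x_i$, the Learner returns the witness of an omitted point. That witness is consistent with the training set and has error $1/n>\varepsilon$. Success therefore requires a call containing all $n$ points, which costs at least $c(n)$.

Now suppose that $s<\infty$. The upper bound is Corollary 1. For the lower bound we use the following theorem of Balogh and Bollobás [17]: *for every $n$, every sufficiently large family of distinct sets has, on some $n$ points, traces that include all singletons, or all complements of singletons, or $n$ strictly nested nonempty sets.*

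In the first two cases, deleting one point leaves a star of size $n-1$. For large $n$, the third case must therefore hold for $\mathcal H$. Deleting one point if necessary, we find that $\mathcal H$ realizes all threshold patterns on arbitrarily long ordered sequences of points.

Take $\ell$ as in Appendix A.2 with two blocks, and take such a sequence of length $2\cdot2^{3\ell}$. Fix one hypothesis for each threshold pattern. Let $X_1$ and $X_2$ be the two halves of the sequence, and let $\mu$ be uniform on them, labeled by the middle threshold.

The mistake sets of the other thresholds form a maximal chain of nonempty subsets in each half. After a uniformly random permutation of each half, those whose size is a power of two are distributed exactly as the sets $E_{j,i}$. Let the Learner answer with the hypothesis whose mistake set is prescribed in Appendix A.2.

The values of this hypothesis outside $X_1\cup X_2$ depend only on $(j,i)$, so they reveal nothing further. The proof of Theorem 3 with two blocks applies and gives $T^*_{\mathcal H}(\varepsilon)=\Omega(\log(1/\varepsilon))$. ∎

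### A.4 Proof of Proposition 1

Give each of the points $1,\dots,n$ mass $2\varepsilon$, give point $0$ the remaining mass, and let all labels be 0. Choose $g\in\{1,\dots,n\}$ uniformly at random. The class consists of the indicator $h$ of $\{1,\dots,n\}$ and the indicator $h_g$ of $\{1,\dots,n\}\setminus\{g\}$. Their errors are $\nu+2\varepsilon$ and $\nu$.

The Learner returns $h_g$ if the training set contains $g$, and $h$ otherwise. This is an ERM. Until the Teacher sends $g$, the answers it receives do not depend on $g$. In time $T$ it sends at most $T$ examples, so it succeeds with probability at most $T/n$. Success probability $2/3$ for every $g$ thus requires $T\ge2n/3\ge\nu/(3\varepsilon)$. ∎
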